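# HOW WELL CAN PERSLAY GENERALIZE WITHOUT A BOUND ON ITS SIZE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The PAC-Bayes bound for the PersLay classifier grows with its width, its depth and the Euclidean norm of its weights. We determine the price of removing these factors, so that only the margin $\gamma$, normalized by a product of layer norms, remains. We treat fixed filtrations, constant weight functions, and diagrams of any cardinality in a fixed ball. For all three point transformations we find the logarithm of the sample complexity. The sample complexity is infinite for sum aggregation, and polynomial only for the line transformation with mean aggregation. For the Gaussian transformation with $k$-th largest value aggregation, its logarithm is $\gamma^{o(1)}\min\{k^{1/3}\gamma^{-1},\gamma^{-3/2}\}$, uniformly in $k$. The lower bound in this case uses a number-field construction for the minimal distance problem. The upper bound rests on an incidence theorem for pairwise intersecting circles, which we prove.

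## 1 INTRODUCTION

Persistent homology (PH) summarizes a filtered graph by a planar multiset, its persistence diagram. PersLay (Carrière et al., 2020) turns the diagram into $q$ features, which a feedforward network then classifies. The paper *How well does persistent homology generalize on graphs?* (Anonymous, Theorem 1) bounds the generalization gap of this model by a term of order

$$\sqrt{\frac{l^2h\ln(lh)\,|w|_2^2\,(M\beta^{l+1})^2}{\gamma^2m}},\tag{1}$$

plus a confidence term. Here $l$ is the depth, $h$ the width, $w$ the parameter vector and $m$ the sample size. The quantity $M\beta^{l+1}$ dominates the product of the layer norms.

The strongest natural improvement of (1) would keep this product and drop everything else. For feedforward networks on inputs of unrestricted dimension, no such bound exists (Vardi et al., 2022). PersLay features, however, are samples of a single function of at most three variables, however large $q$ is. We ask how much this structure is worth.

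### 1.1 Our contributions

We show that a size-free bound exists for mean and $k$-max aggregation, and we prove matching lower bounds (Table 1). The lower bounds hold for trees and for ReLU networks without biases, of unrestricted width and depth.

**Table 1: Logarithm of the size-free sample complexity**, for constant weight function and normalized margin $\gamma\to0$. Entries are sharp up to factors independent of $k$ and $\gamma$, apart from the displayed $\gamma^{o(1)}$.

| Transformation | mean | $k$-max | sum |
|---|---|---|---|
| Line | $\ln(1/\gamma)$ | $\min\{\sqrt{k/\gamma},\ \gamma^{-1}\}$ | $\infty$ |
| Triangle | $\gamma^{-1/2}$ | $\gamma^{-1}$ | $\infty$ |
| Gaussian | $\dfrac{\ln^3(1/\gamma)}{(\ln\ln(1/\gamma))^2}$ | $\gamma^{o(1)}\min\{k^{1/3}\gamma^{-1},\ \gamma^{-3/2}\}$ | $\infty$ |

Most of the work goes into the Gaussian $k$-max entry. It amounts to finding, for every $k$, the metric entropy of squared $k$-th nearest neighbour distance functions in the plane. Classical estimates for convex and Lipschitz functions give only the upper bound $\min\{k/\gamma,\gamma^{-2}\}$, which is loose in both $k$ and $\gamma$.

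### 1.2 Related works

**Generalization of PH.** Brilliantov et al. (2024) give PAC-Bayes bounds for PersLay combined with graph neural networks. Hacquard et al. (2023) bound the complexity of classifiers on measures. We know of no published determination of the entries of Table 1.

**Size-free bounds.** Golowich et al. (2018), Hsu et al. (2021) and Magen & Shamir (2023) control the dependence on width through Frobenius norms, which we leave unconstrained. The link between Lipschitz classifiers and covering numbers is classical (von Luxburg & Bousquet, 2004). Goujon (2026) shows that ReLU networks with biases and spectral norms at most one approximate all 1-Lipschitz maps. We need a bias-free statement on finite sets, which we also prove by many small steps.

**Nearest neighbours.** Har-Peled & Kumar (2014) give compact structures for approximate $k$-th nearest neighbour queries. Mérigot (2013) proves approximation lower bounds for the related averaged $k$-distance.

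**Incidences.** Cohen, Pohoata & Zakharov (2024) prove lower bounds for point–line incidences, and Pohoata (2026) shows that their exponent for the minimal distance problem is sharp. Our Proposition 1 follows the scheme of Cohen et al.: uniformization, a stable blow-up, an initial estimate and a high–low inequality. We must additionally handle tangent curves and an ordering of the point–curve pairs. For tangencies we adapt the three-circle and two-ends arguments associated with Marstrand and Wolff.

## 2 PRELIMINARIES

**Persistence diagrams.** The filtration is fixed, and each diagram $\mathcal D(G)$ is a finite multiset in the ball $|p|_2\le b$. The upper bounds need nothing else.

The lower bounds use graphs with a real value at each vertex, and the finite off-diagonal points of their 0-dimensional sublevel persistence. Every finite multiset above the diagonal arises from a tree. Take a root of very low value and, for each point $p$, attach a two-edge path whose new vertices have values $p[2]$ and then $p[1]$.

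**PersLay.** The triangle, Gaussian and line transformations are

$$\Lambda_p(t)=\max\{0,p[2]-|t-p[1]|\},\qquad \Gamma_p(t)=e^{-|t-p|_2^2/2\tau^2},\qquad \Psi_p(t)=t[1]p[1]+t[2]p[2]+t[3].$$

We take the weight function to be $1$. Constant weights are also used in the experiments accompanying (1). For $\varphi\in\{\Lambda,\Gamma,\Psi\}$, the *profile* of a diagram is

$$F_{\mathcal D}(t)=\mathrm{AGG}\{\!\{\varphi_p(t):p\in\mathcal D\}\!\}.$$

Here AGG is the mean, the sum, or the $k$-th largest value ($k$-max), and is $0$ if there are too few points. PersLay outputs $(F_{\mathcal D}(t_i))_{i\le q}$, with learnable $W^\varphi=(t_1,\dots,t_q)$. We compare profiles in the supremum norm, restricted to $|t|_2\le1$ for $\Psi$.

**PersLay Classifier (PC).** A classifier follows PersLay by 1-Lipschitz activations alternating with matrices $W_1,\dots,W_l$, and has $K$ outputs. Define

$$\|\mathrm{PC}\|=\prod_i\|W_i\|_2\cdot\begin{cases}\sqrt q&\varphi\in\{\Lambda,\Gamma\},\\ |W^\varphi|_2&\varphi=\Psi.\end{cases}$$

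This is $O(M\beta^{l+1})$ in the notation of (1). Let $\mathcal H$ contain the classifiers of all sizes with $\|\mathrm{PC}\|\le1$. Other values of the norm only rescale $\gamma$.

**Margin-based loss.** The margin on $(G,y)$ is $\mathrm{PC}(G)[y]-\max_{j\ne y}\mathrm{PC}(G)[j]$. The loss $L_{S,\gamma}$ is the fraction of the sample $S$ with margin at most $\gamma$, and $L_{D,0}$ is the error under the distribution $D$.

Let $\mathrm{Sh}(\gamma)$ be the largest number of graphs on which $\mathcal H$, with $K=2$, realizes every labeling with margin above $\gamma$. Let $\mathrm{Cov}(\gamma)$ be the least number of sets of diameter at most $\gamma/2$ that partition the profiles.

**Known tools.** The first lemma follows from the cited theorem by letting its tolerance tend to zero.

**Lemma 1** (Lovett & Meka, 2015, Theorem 4). *Let $v_j\in\mathbb R^n$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. There is $f\in[-1,1]^n$ with at least $n/2$ coordinates in $\{\pm1\}$ and $|\langle f,v_j\rangle|\le c_j|v_j|_2$ for all $j$.*

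**Lemma 2** (Pohoata, 2026). *For $\eta>0$ and $0<\lambda\le1$, there are at least $c_\eta\lambda^{-3/2+\eta}$ points $t_i$ in the unit disc and lines $\ell_i\ni t_i$ with $\mathrm{dist}(t_i,\ell_j)\ge\lambda$ for $i\ne j$.*

*Proof.* We recall Pohoata's construction. Fix a totally real number field of degree $d>1/\eta$. Take its algebraic integers $x$ with all conjugates in $[-R,R]$, and its trace-zero integers $u$ with all conjugates in $[-R^2,R^2]$. There are $\gtrsim R^{3d-2}$ pairs $(x,u)$. Each gives the point $(x,x^2+u)$ and the line of slope $2x$ through it.

The vertical gap from this line to another point is $(x'-x)^2+u'-u$. Taking traces shows that it is nonzero. Its norm is then at least $1$ in absolute value, so the gap is at least $(6R^2)^{1-d}$. Dividing the axes by $2R$ and $4R^2$ gives separation $\gtrsim R^{-2d}$. ∎

## 3 GENERALIZATION BOUNDS

### 3.1 From classifiers to profiles

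**Lemma 3.** *We have $\mathrm{Sh}(\gamma)\le\mathrm{Cov}(\gamma)$. With probability at least $1-\delta$ over an i.i.d. sample of size $m$, every classifier in $\mathcal H$ satisfies*

$$L_{D,0}\le L_{S,\gamma}+\sqrt{\frac{K\,\mathrm{Cov}(\gamma)\ln2+\ln(1/\delta)}{2m}}.\tag{2}$$

*Proof.* A classifier in $\mathcal H$ is a 1-Lipschitz function of the profile. For $\Psi$ this uses positive homogeneity in $t$. Margins therefore vary by at most $\gamma$ within each part of the partition, which gives the first claim.

Consider the set of (part, label) pairs that contain a misclassified example. Its probability is at least $L_{D,0}$, and its empirical frequency is at most $L_{S,\gamma}$. Apply Hoeffding's inequality to all $2^{K\mathrm{Cov}(\gamma)}$ sets of pairs. ∎

**Lemma 4.** *Consider mean or $k$-max aggregation, parameters $t_i$ of bounded norm, and $n$ diagrams above the diagonal. Suppose the vectors $q^{-1/2}(F_{\mathcal D}(t_i))_{i\le q}$ are nonnegative and pairwise at least $C\gamma$ apart, for a large constant $C$. Then $\mathrm{Sh}(\gamma)\gtrsim\gamma n$, and bias-free ReLU networks achieve this.*

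The proof is in Appendix B.1. We mostly apply it to a *$q$-cube of gap $s$*. This is a family $(\mathcal D_\sigma)_{\sigma\in\{\pm1\}^q}$ in which $F_{\mathcal D_\sigma}(t_i)\ge0$ depends only on $\sigma_i$, and its two values differ by at least $s$. There are $e^{q/8}$ sign vectors at mutual Hamming distance at least $q/4$. Hence a $q$-cube of gap $2C\gamma$ gives

$$\ln\mathrm{Sh}(\gamma)\ge q/8-O(\ln(1/\gamma)).\tag{3}$$

### 3.2 Size-free bounds for classification with PersLay

**Lemma 5.** *In the five finite entries of Table 1 other than Gaussian $k$-max, both $\ln\mathrm{Sh}(\gamma)$ and $\ln\mathrm{Cov}(\gamma)$ have the stated order.*

The proof is in Appendix B.2. In the remaining case the profile is $\exp(-d_k(t)^2/2\tau^2)$, where $d_k(t)$ is the distance from $t$ to its $k$-th nearest diagram point.

**Lemma 6.** *For Gaussian $k$-max, every small $\eta>0$ and all sufficiently small $\gamma$, uniformly in $k$,*
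$$\ln\mathrm{Sh}(\gamma)\gtrsim_\eta\gamma^{\eta}\min\{k^{1/3}\gamma^{-1},\gamma^{-3/2}\}.$$

*Proof.* Let $\lambda=\max\{k^{-2/3},C_1\gamma\}$. Take $n$ pairs $(t_i,\ell_i)$ from Lemma 2, with $\lambda^{-3/2+\eta}\lesssim n\le\lambda^{-3/2}\le k$. We replace each line by two diagram points.

Put $\pi_p(t)=|p-t|^2-|t|^2-1=|p|^2-1-2\langle p,t\rangle$. Each $\ell_i$ is the zero set of $\pi_{p_i}$ for some $p_i$ with $1\le|p_i|\le1+\sqrt2$. The point $p_i^*=-p_i/|p_i|^2$ satisfies

$$\pi_{p_i^*}=-\pi_{p_i}/|p_i|^2.$$

Thus both functions vanish at $t_i$. At every other $t_j$ they have opposite signs and absolute values at least $0.8\lambda$.

Move $p_i$ and $p_i^*$ a distance $\lambda/20$ away from $t_i$ if $\sigma_i=1$, and towards $t_i$ otherwise. This changes each value $\pi_p(t_j)$ by at most $0.35\lambda$. Add $k-n$ copies of the origin, for which $\pi\equiv-1$. Exactly $k-1$ points are now closer to $t_i$ than its own pair, so

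$$d_k(t_i)=\sqrt{1+|t_i|^2}+\sigma_i\lambda/20.$$

Shrink this configuration by the factor $r=\sqrt{C_2\gamma/\lambda}$, which is small when $C_1\gg C_2$. Place $\asymp r^{-2}$ copies with independent signs, at spacing $10r$, inside the ball and above the diagonal. No copy affects the values $d_k(t_i)$ of another. We obtain a cube of gap $\asymp r^2\lambda=C_2\gamma$ and dimension $\asymp nr^{-2}\gtrsim\lambda^{-1/2+\eta}/\gamma$. Take $C_2$ large and apply (3). ∎

**Lemma 7.** *Consider the functions $d_k^2$ on the unit disc, over all multisets of at least $k$ points in that disc. Uniformly in $k$, they can be described to uniform accuracy $\varepsilon$ with*
$$\varepsilon^{-o(1)}\min\{k^{1/3}\varepsilon^{-1},\varepsilon^{-3/2}\}\quad\text{bits}.$$

*Proof sketch* (the full proof is in Appendices B.3–B.7). Nearby circles with centre $t$ and radius $d_k(t)$ intersect pairwise. We repeatedly thin and reweight the points, allowing each circle a counting error equal to the mass in a thin adjacent band. Such an error barely moves the $k$-th neighbour. If thinning were obstructed while too many points remained, we could extract an ordered, well-spread list of point–circle pairs with very few incidences. Proposition 1 rules this out.

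**Theorem 1.** *Fix $b$ and $\tau$ in the setting of Section 2. For mean and $k$-max aggregation, both $\ln\mathrm{Sh}(\gamma)$ and $\ln\mathrm{Cov}(\gamma)$ have the order in Table 1 as $\gamma\to0$, uniformly in $k$. For sum aggregation, $\mathrm{Sh}(\gamma)=\infty$.*

*The bound (2) holds for classifiers of all sizes. Conversely, if $m\le\mathrm{Sh}(\gamma)/2$, there is a distribution such that, for every sample of size $m$, some classifier in $\mathcal H$ has $L_{S,\gamma}=0$ and $L_{D,0}\ge1/2$.*

*Proof.* Gaussian $k$-max profiles are below $\gamma/4$ outside a disc of radius $O(\sqrt{\ln(1/\gamma)})$, and they are Lipschitz functions of $d_k^2$. Rescale this disc and apply Lemma 7 with $\varepsilon\asymp\gamma/\ln(1/\gamma)$. Together with Lemmas 3, 5 and 6, this gives all finite entries.

For the sum, Lemma 5 supplies arbitrarily large families shattered under the mean with some positive margin. Replicate their points so that all diagrams have the same large cardinality. Passing from mean to sum multiplies the margins of a bias-free ReLU network by this cardinality.

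For the converse, take the uniform distribution on $2m$ shattered graphs, all labeled $1$. Choose a classifier that predicts $1$ on the sample and $2$ on the other graphs. ∎

### 3.3 Discussion

**Influence of the aggregator.** The bound (1) assigns the same constants to the mean and to $k$-max. Without a size restriction they behave very differently. For the Gaussian transformation, the mean needs quasi-polynomially many samples, while even the maximum needs $\exp(\gamma^{-1+o(1)})$.

**Influence of $k$.** The rank $k$ has no effect on the triangle entry. It enters as $k^{1/2}$ for the line and as $k^{1/3}$ for the Gaussian. The effect saturates at $k\approx\gamma^{-1}$ and $k\approx\gamma^{-3/2}$, respectively.

**Comparison to the PAC-Bayes bound.** In eight of the nine cases, no guarantee can have sample complexity polynomial in $\|\mathrm{PC}\|/\gamma$ alone. In the six finite cases, (2) stays bounded as the network grows at a fixed normalized margin, whereas (1) diverges.

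## 4 CONCLUSION, BROADER IMPACT AND LIMITATIONS

We determined how far the PersLay bound can be freed from the size of the model. The results separate architectural choices that (1) treats alike.

They are worst-case statements. The lower bounds use very deep networks and concern the product norm $\|\mathrm{PC}\|$, so they do not show that (1) is tight at a given depth. Learnable weight functions and filtrations are not covered. We do not know whether the factor $\gamma^{o(1)}$ can be removed.

## A NOTATION

We write $\lesssim$ and $\asymp$ for comparisons up to constants, and $\|\cdot\|_I$ for the supremum norm on $I$. The symbols $c,C$ denote positive constants that may change from line to line. For a kernel $\phi$, we put $\phi_r=r^{-1}\phi(\cdot/r)$. In Appendix B, the letters $h$, $M$ and $\delta$ have local meanings.

## B SECTION 3 OMITTED MATERIALS

### B.1 Proof of Lemma 4

The vectors have bounded norms, so $\gtrsim\gamma n$ of them have norms in one interval $[s,s+\gamma]$. Call these $x_j$. Their pairwise angles are at least some $\vartheta\le\pi/2$ with $s\vartheta\ge(C-1)\gamma/2$. Fix a labeling.

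The functions $w\mapsto\mathrm{ReLU}\langle w,x_j\rangle$ have kinks on distinct hyperplanes, so they are linearly independent. Append finitely many such features with tiny weights. Then apply an entrywise positive matrix close to the identity, normalizing both layers. At the cost of an arbitrarily small change in their Gram matrix $G$, the vectors become linearly independent and entrywise positive. So $G$ lies in the interior of the convex cone $\mathcal C$ of Gram matrices of nonnegative vectors.

Place vectors of the same lengths on two rays at angle $\vartheta/2$, according to their labels. Their Gram matrix $G'$ lies in $\mathcal C$, and $G'-G$ is entrywise nonnegative with zero diagonal.

Suppose the current Gram matrix $\tilde G$ is interior to $\mathcal C$, and let $v=ae_i-a^2e_j$ with $a>0$ small. Then $\tilde G-vv^\top\in\mathcal C$. Hence a linear isometry sends the current vectors to vectors whose last coordinates form $v$ and whose other coordinates are nonnegative. Applying ReLU adds $a^3$ to the entries $(i,j)$ and $(j,i)$, subtracts $a^4$ from $(j,j)$, and changes nothing else.

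With $O(a^{-3})$ such layers we can follow any compact initial part of the segment $[G,G')$, with total error $O(a)$. So we can get arbitrarily close to $G'$. A unit linear functional $f$ then has the prescribed signs, with $|f|\ge s\vartheta/5$. Output $(f,-f)/\sqrt2$, and absorb $q^{-1/2}$ into the first matrix. For $\Psi$, divide by a further constant, since $|W^\varphi|_2\lesssim\sqrt q$. ∎

### B.2 Proof of Lemma 5

On a fixed interval, functions with supremum norm and Lipschitz constant $O(R)$ have $\gamma$-entropy $O(R/\gamma)$. The convex ones have entropy $O(\sqrt{R/\gamma})$ (Bronshtein, 1976).

**Triangle.** Profiles are 1-Lipschitz and supported in $[-2b,2b]$. Mean profiles are also differences of two convex 2-Lipschitz functions. This gives both upper bounds.

For the lower bounds, take $t_i\in[-b/2,0)$ at spacing $4s$, with $s\asymp1/q$. Include $(t_i,s)$ or $(t_i,2s)$ according to $\sigma_i$. Under the mean this is a cube of gap $s/q$. With each point repeated $k$ times, it is a cube of gap $s$ under $k$-max.

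**Line, mean.** The profile depends only on the mean point, so $\mathrm{Cov}(\gamma)\lesssim\gamma^{-2}$. Apply Lemma 4 to $\asymp\gamma^{-2}$ one-point diagrams, with parameters $(1,0,b)$ and $(0,1,b)$.

**Line, $k$-max.** By homogeneity, it suffices to describe the profile for $t[3]=0$ and $(t[1],t[2])$ on the four sides of a square. There it is $O(1)$-Lipschitz. It is also the sum of the top $k$ values minus the sum of the top $k-1$, and both sums are convex and $O(k)$-Lipschitz. This gives the upper bound.

For the lower bound, let $n=\min\{k,\lfloor1/(C\gamma)\rfloor\}$ and $r^2=C\gamma n$. Consider the affine functions $s\mapsto\pm(s-i/n)+\sigma_i/(4n)$ for $1\le i\le n$, together with $k-n$ copies of the constant $1$. Their $k$-th largest value at $i/n$ is $\sigma_i/(4n)$.

For each $u\in10r\mathbb Z\cap[0,1]$, take a copy with independent signs, and replace each function $f$ in it by

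$$x\mapsto2ux-u^2+r^2f((x-u)/r).$$

At $x=u+rs$ this equals $x^2-r^2s^2+r^2f(s)$, so the copies do not interfere. After a fixed dilation and translation, the coefficient pairs lie in the ball above the diagonal. The parameters $(u+ri/n,1,C')$, with $C'$ large, give a cube of gap $\asymp r^2/n$ and dimension $\asymp n/r\asymp\sqrt{n/\gamma}$.

**Gaussian, mean.** The rate is that of the Gaussian kernel ball (Kühn, 2011). Put $L=\ln(1/\gamma)$. Expanding $e^{\langle t,p\rangle/\tau^2}$ writes $\Gamma_p(t)$ as an inner product of unit vectors indexed by monomials. For $|p|\le b$, the degrees above $CL/\ln L$ contribute norm at most $\gamma/10$. Covering the unit ball in the remaining $O(L^2/\ln^2L)$ dimensions gives the upper bound.

For the lower bound, use one $d\times d$ grid of spacing $s\asymp1/d$ for both points and parameters. The kernel matrix is the Kronecker square of a $d\times d$ matrix. Up to diagonal factors of order one, the latter is a Vandermonde matrix with bounded nodes $e^{is^2/\tau^2}$, which are $\gtrsim d^{-2}$ apart. By Lagrange interpolation, the inverse has norm $d^{O(d)}$.

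Take $d=\lfloor cL/\ln L\rfloor$. There are $\gamma^{-\Omega(d^2)}$ rational probability vectors on the grid at mutual distance at least $\sqrt\gamma$. Realize them by multiplicities. Their normalized feature vectors are $\gamma^{3/4}$-separated, so Lemma 4 applies. ∎

### B.3 Admissible curves

Fix constants $A_0,A_1,\dots$. A finite family in $C^\infty[0,1]$ is *admissible* if it contains $0$, is bounded by $1$, and every difference $\Delta$ of two members satisfies the following on every interval $I\subseteq[0,1]$.

- **(F1)** $|I|^n\|\Delta^{(n)}\|_I\le A_n\|\Delta\|_I$ for all $n\ge1$.
- **(F2)** $\|\Delta\|_I\le A_0(|I|/\rho)^2\max_i|\Delta(x_i)|$ for any three $\rho$-separated points $x_i\in I$.
- **(F3)** $\Delta$ has no positive local minimum in $(0,1)$.

A *flag* is a pair $(p,g)$ of a point $p=(x,y)$ and a curve of the family. A *window of shape $(a,h)$* consists of a dyadic interval $I$ of length $a$ and the curves whose values at the endpoints and midpoint of $I$ lie in a given cube of the $h$-grid in $\mathbb R^3$. It contains $(p,g)$ if $x\in I$ and $g$ is one of these curves.

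By (F2), the curves of a window agree within $Ch$ on $I$. To *blow up* such a set of curves, subtract one of them, stretch $I$ to $[0,1]$, and divide heights by $Ch$. The result is admissible with the same constants.

**Lemma 8.** *Consider finitely many pairwise intersecting circles with radii in $[1/4,5]$ and centres within a small constant $c_0$ of the origin. On each sufficiently short arc of fixed length, their polar graphs form an admissible family, after one of them is subtracted and the arc is stretched to $[0,1]$.*

*Proof.* The circle with centre $t$ and radius $R$ has polar graph $\langle t,e_\theta\rangle+(R^2-\langle t,e_\theta^\perp\rangle^2)^{1/2}$. If two centres are at distance $z$, the radii differ by at most $z$. Therefore

$$\Delta=\mathrm{const}+z\cos(\theta-\theta_0)+O(c_0z)\quad\text{in }C^3,$$

and every derivative of $\Delta$ is $O(z)$. For $z>0$, the function $\Delta$ has exactly two critical points on a period, and it vanishes somewhere. This gives (F3).

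Also $\nu:=\max_{n\le2}|I|^n\|\Delta^{(n)}\|_I\gtrsim|I|^2z$. In this norm, $\Delta$ differs from its quadratic interpolant at three points of $I$ by $O(|I|^3z)\le\nu/2$. Hence $\nu\lesssim(|I|/\rho)^2\max_i|\Delta(x_i)|$, which gives (F2) and (F1). ∎

### B.4 A high–low inequality with tangencies removed

Take $n\le\varepsilon^{-3}$ flags $((x_i,y_i),g_i)$ from an admissible family, with $y_i=O(1)$. Let $P(r)$ be the largest number of their points in an $r$-square. Let $L(r)$ be the largest number of flags whose curves are uniformly within $r$ of one curve. Put $\mathcal E(r)=\sqrt{P(r)L(r)/r^3}$.

**Lemma 9.** *Fix $\kappa\in(0,1)$ and smooth compactly supported kernels $\phi^0,\phi^1$ of integral one. Let $\rho=\varepsilon^\kappa$, with $\varepsilon$ small. There are cutoffs $\chi_j:[0,1]\to[0,1]$, each equal to $1$ outside $O(\ln^2(1/\varepsilon))$ intervals of length $O(\rho)$, such that for $\varepsilon^2\le r_1\le r_0\le1$,*

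$$\Big|\sum_{i\le j}\chi_j(x_i)\,(\phi^0_{r_0}-\phi^1_{r_1})(g_j(x_i)-y_i)\Big|\le\rho^{-C}\,n\max_{r_1\le r\le r_0}\mathcal E(r).$$

*The exponent $C$ is absolute.*

*Proof.* For $s\ge1$ we have $P(sr)\lesssim s^2P(r)$ and, by (F2), $L(sr)\lesssim s^3L(r)$.

**Tangencies.** Fix a dyadic $r\in[\varepsilon^3,1]$ and put $\vartheta=r\rho^{-4}$. Call two curves *distant* if their difference $\Delta$ has norm $d\ge\rho^{-4}\vartheta$. A *tangency* of a distant pair is a point $x\in[\rho,1-\rho]$ with $|\Delta(x)|\le\vartheta$ and $|\Delta'(x)|\le\sqrt{\vartheta d}$. At a tangency,

$$\Delta(x\pm\rho)=\tfrac12\rho^2\Delta''(x)+O(\rho^3d).$$

By (F2) and (F1), $\Delta''$ then has constant sign and size $\asymp d$ on $[x-\rho,x+\rho]$.

Classify the tangencies of $g$ with partners $\tilde g$ by the dyadic range of $d$ and the sign of $(\tilde g-g)''$. Call $g$ *exceptional* for a class if it has three $10\rho$-separated tangencies in that class. Otherwise two intervals of length $20\rho$ cover these tangencies.

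Let the cutoff of $g$ vanish near all such intervals, over all $r$ and all classes, and near $[0,\rho]\cup[1-\rho,1]$. By mollification, we can take its $m$-th derivative to be $O(\rho^{-m})$.

**Exceptional curves are few.** Let $g_1,g_2$ be exceptional for the same class, say with positive sign. Suppose their triples of tangencies agree within $\rho$, and $\|g_1-g_2\|\le\rho^3d$.

Take one of the three tangencies $x$ of $g_1$, with partner $\tilde g$. By strong convexity, $\tilde g-g_1\ge-C\vartheta$ on $[x-\rho,x+\rho]$. The function $\tilde g-g_2$ is $\gtrsim\rho^2d$ at the endpoints and $O(\rho^3d)$ at $x$. It therefore has an interior minimum, which is nonpositive by (F3). At that point $g_2-g_1\ge-C\vartheta$.

Exchanging $g_1$ and $g_2$ and using continuity, we find a point within $2\rho$ of $x$ where $|g_2-g_1|\le C\vartheta$. There are three such points, so (F2) gives $\|g_1-g_2\|\lesssim\rho^{-2}\vartheta$.

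The curves within $O(d)$ of a given curve split into $O(\rho^{-9})$ sets of diameter $\rho^3d$. The triples have $O(\rho^{-3})$ positions to accuracy $\rho$. So at most $\rho^{-C}L(r)$ flags with curves in this range are exceptional for the class. Consequently, for each $j$, all but $\rho^{-C}L(r)$ indices $j'$ give a distant pair with no tangency in the support of $\chi_j\chi_{j'}$.

**Almost orthogonality.** Let $\psi$ be a Schwartz function with Fourier support in $1/2\le|\xi|\le2$. The functions $\chi_j(x)\psi((g_j(x)-y)/r)$ have inner products

$$r\int\chi_j\chi_{j'}\,\tilde\psi(\Delta/r)\,dx$$

in $L^2(\mathbb R^2)$, where $\tilde\psi$ has Schwartz antiderivatives of all orders.

For the pairs just described, the integral is $O(\varepsilon^{100})$. Indeed, smoothly cut off the region $|\Delta|\ge\vartheta/2$, where rapid decay suffices. On the remaining support, $|\Delta|\le\vartheta$ and hence $|\Delta'|\ge\sqrt{\vartheta d}$. Each integration by parts gains a factor

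$$O\Big(\frac r{\rho\sqrt{\vartheta d}}+\frac r\vartheta\Big)=O(\rho^3).$$

By Schur's test, $F=\sum_jc_j\chi_j(x)\psi((g_j(x)-y)/r)$ satisfies $\|F\|_2^2\le\rho^{-C}rL(r)|c|_2^2$. The same argument applies to $r\partial_xF$, $r\partial_yF$ and $r^2\partial_x\partial_yF$. The Sobolev inequality on $r$-squares now gives

$$\sum_i|F(x_i,y_i)|^2\le\rho^{-C}r^{-1}P(r)L(r)|c|_2^2.$$

So the matrix with entries $\chi_j(x_i)\psi_r(g_j(x_i)-y_i)$ has operator norm at most $\rho^{-C}\mathcal E(r)$. Split $\{i\le j\}$ dyadically into $O(\ln(2n))$ families of rectangles, each family having disjoint rows and disjoint columns. The sum of the entries over $i\le j$ is then at most $\rho^{-C}n\mathcal E(r)$ in absolute value.

**Summing over scales.** A dyadic frequency decomposition writes $\phi^0_{r_0}-\phi^1_{r_1}$ as a sum of such kernels $\psi_r$, with $\psi$ depending on $r$. Since the integrals agree, the seminorms of $\psi$ are $O(\min\{1,r_0/r\})$. For $r<r_1$ they are $O((r/r_1)^m)$ for every $m$.

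We have $\mathcal E(r)\lesssim(r/r_0)\mathcal E(r_0)$ for $r>r_0$, and $\mathcal E(r)\le(r_1/r)^{3/2}\mathcal E(r_1)$ for $r<r_1$. This handles the $O(\ln(1/\varepsilon))$ scales in $[\varepsilon^3,1]$. Smaller scales are negligible. Larger scales contribute $O(n^2r_0)$, and $n\lesssim\mathcal E(1)\lesssim\mathcal E(r_0)/r_0$. ∎

### B.5 Ordered incidences

**Proposition 1.** *Fix $\alpha\in(3/2,2]$. Along a sequence $\varepsilon\to0$, take ordered lists of $N\le\varepsilon^{-3}$ flags from admissible families, with $|g_i(x_i)-y_i|\lesssim\sqrt\varepsilon$. Suppose that, for all dyadic $\varepsilon\le h\le a\le1$, each window of shape $(a,h)$ contains at most $\varepsilon^{-o(1)}h^\alpha N$ flags, and each $h$-square contains at most that many points. Then*

$$\#\{i\le j:\ \varepsilon/3<g_j(x_i)-y_i<2\varepsilon/3\}\ge\varepsilon^{1+o(1)}N^2.$$

*Proof.* Suppose the count is at most $\varepsilon^{1+\zeta}N^2$ along a subsequence, with $\zeta>0$. Put $\eta=\alpha-3/2$ and $n=\lceil32/\eta^2\rceil$. Choose positive rationals $R<\min\{\zeta/15,\eta/32\}$ and $t\le\eta R/(18n)$.

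**Uniformization.** For rational $0\le u\le z$, partition the flags in three ways, rounding scales to powers of two:

- $X_u$, by the $\varepsilon^u$-interval containing $x_i$;
- $B_z$, by the $\varepsilon^z$-square containing $(x_i,y_i)$;
- $T_{u,z}$, by the window of shape $(\varepsilon^u,\varepsilon^z)$.

Pass to a subsequence and to an $\varepsilon^{o(1)}$ fraction of the flags so that, for each finite join $\Pi$ of these partitions, all nonempty cells hold a fraction $\varepsilon^{H(\Pi)+o(1)}$ of the flags. For finitely many partitions, this is done by pigeonholing the flags by their dyadic cell sizes, and then repeatedly deleting cells that retain less than a sufficiently small inverse-polylogarithmic fraction of their original size. A diagonal argument handles countably many partitions.

Each cell of $\Pi'$ then meets $\varepsilon^{-H(\Pi\mid\Pi')+o(1)}$ cells of $\Pi$, where $H(\Pi\mid\Pi')=H(\Pi\vee\Pi')-H(\Pi')$. Repeating the procedure does not change exponents already defined. Two partitions are *equivalent* if every cell of each meets $O(1)$ cells of the other. Equivalent partitions are interchangeable inside $H$.

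**Step 1: choosing a window.** For $1\le j\le n$ and $u\in[nt,1/2]$, set

$$f_j(u)=H(T_{u,2u-jt})-(3+\eta)u.$$

By (F2), increasing $u$ by $s$ increases the first term by between $0$ and $7s$. Thus $f_j$ extends to a 4-Lipschitz function of real $u$. The hypothesis gives $f_j(u)\ge\eta u-2nt$, and counting cells gives $f_j(nt)\le7nt$.

Call $u$ *good for $j$* if $f_j(u)=\min_{v\ge u}f_j(v)$. This minimum is 4-Lipschitz in $u$ and locally constant away from good points. It increases by at least $\eta R/2$ on $[nt,R]$. So the good points in $[nt,R]$ have measure at least $\eta R/8$, and some point is good for at least $\eta n/8$ indices. For a nearby rational $u_0\in[nt,R]$, each of these indices satisfies

$$f_j(u_0+s)\ge f_j(u_0)-\eta t/4\qquad(0\le s\le1/4).$$

The numbers $D_j=H(X_{u_0+t}\mid T_{u_0,2u_0-jt})$, for $0\le j\le n$, are nondecreasing and lie in $[0,t]$. So one of these indices also has $D_j-D_{j-1}\le8t/(\eta n)\le\eta t/4$. Put $z_0=2u_0-jt$ and $z_1=1-z_0$.

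Blow up one cell of $T_{u_0,z_0}$, and uniformize the old and new partitions again. We keep $N_0\ge\varepsilon^{7R+o(1)}N$ flags. The new $T_{u,z}$ is equivalent to the old $T_{u_0+u,z_0+z}$, and a new $\varepsilon^z$-square lies in $O(1)$ old ones. From now on, all notation refers to the blow-up. We have

$$H(T_{s,2s})\ge(3+\eta)s-\eta t/4\qquad(s\le1/4),\tag{4}$$
$$H(X_t)-H(X_t\mid T_{0,t})\le\eta t/4,\tag{5}$$
$$H(B_z),\ H(T_{u,z})\ge\alpha z-7R\qquad(u\le z\le z_1).\tag{6}$$

Each point is within $\varepsilon^{1/4}$ of its curve. So for $z\le1/4$, the partition $B_z$ is equivalent to $T_{z,z}$, and $T_{u,z}\vee B_z$ is equivalent to $T_{u,z}\vee X_z$. Define the exponents of the main term and of the error term by

$$M(u,z)=H(B_z)-z-H(X_z\mid T_{u,z}),\qquad E(u,z)=\tfrac12\big(u+H(B_z)+H(T_{u,z})-3z\big).$$

Let $E^*$ be the infimum of $E(u,z)$ over $t\le z\le z_1$ and $0\le u\le z$.

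**Step 2: for $t\le z\le1/4$ and $u\le z$, we have $M(u,z)\ge\min\{E^*,R\}$.** Suppose not. Take a rational $\kappa>0$ much smaller than the deficit. Let $v$ be the largest of $u,u+\kappa,u+2\kappa,\dots$ with $v\le z$ and $H(X_v\mid T_{u,z})=0$.

If $v+\kappa>z$, then $M(u,z)\ge H(B_z)-z-\kappa=E(z,z)-\kappa$, a contradiction. So $v+\kappa\le z$ and $c:=H(X_{v+\kappa}\mid T_{u,z})>0$.

Apply Lemma 9 to the blow-up of each cell of $T_{v,v}$. Take $\phi^0\ge0$ positive on a large fixed interval about $0$, and $\phi^1\ge0$ supported in $(1/3,2/3)$. Let $\varepsilon'\asymp\varepsilon^{z_1}$ be the image of the height $\varepsilon$ under the blow-up of Step 1. Scaling back and summing over cells gives

$$\Big|\sum_{\substack{i\le j\\ \text{same cell}}}\chi_j(x_i)(\phi^0_{\varepsilon^z}-\phi^1_{\varepsilon'})(g_j(x_i)-y_i)\Big|\le\varepsilon^{E^*-C\kappa-o(1)}N_0^2.\tag{7}$$

Here the scale $\varepsilon^{z'}$ contributes $\varepsilon^{E(v,z')}$, and rounding $z'$ to a grid of mesh $\kappa$ is absorbed in $C\kappa$. Each $\chi_j$ equals $1$ outside $\varepsilon^{-o(1)}$ intervals of length $O(\varepsilon^{v+\kappa})$.

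We now bound the $\phi^0$ term from below. Count triples $i\le\omega\le j$ within one cell of $T_{v,v}$, where $i,\omega$ share a cell of $B_z$ and $\omega,j$ share a cell of $T_{u,z}$. By the choice of $v$, joining with $T_{v,v}$ changes neither $H(B_z)$ nor $H(T_{u,z})$.

At least half of the flags $\omega$ have a quarter of their $B_z\vee T_{v,v}$-cell at or before them, and a quarter of their $T_{u,z}\vee T_{v,v}$-cell at or after them. So the number of triples is at least

$$\varepsilon^{H(B_z)+H(T_{u,z})+o(1)}N_0^3.$$

If $\chi_j(x_i)\ne1$, then $x_\omega$ lies in one of $\varepsilon^{-o(1)}$ intervals of length $O(\varepsilon^{v+\kappa})$ determined by $j$. Choosing $j$, then $\omega$, then $i$ shows that such triples form a fraction at most $\varepsilon^{c-o(1)}$. Discard them.

A pair $(i,j)$ arises from at most $\varepsilon^{H(T_{u,z}\vee X_z)-o(1)}N_0$ triples. Hence at least $\varepsilon^{M(u,z)+z+o(1)}N_0^2$ pairs have $\chi_j(x_i)=1$ and $|g_j(x_i)-y_i|\lesssim\varepsilon^z$.

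The $\phi^0$ term is therefore at least $\varepsilon^{M(u,z)+o(1)}N_0^2$, which dominates the right side of (7). The $\phi^1$ term is then equally large. This yields at least $\varepsilon^{z_1+R+o(1)}N_0^2\ge\varepsilon^{1+15R+o(1)}N^2$ incidences, contradicting $15R<\zeta$.

**Step 3: conclusion.** Since $H(B_t)\le H(X_t)+t$, inequality (5) gives $M(0,t)\le\eta t/4<R$. By Step 2, $E^*\le\eta t/4$. By (6), $E(u,z)\ge\eta/4-7R>R$ for $z\ge1/4$. So the infimum $E^*$ is approached with $z\le1/4$.

Take such a $z$. On one cell of $T_{u,z}\vee X_z$, the curves have values in a range $O(\varepsilon^z)$, slopes in a range $O(\varepsilon^{z-u})$, and bounded second derivatives. The cell thus meets $O(\varepsilon^{-z-u})$ cells of $T_{z,2z}$. By (4),

$$H(T_{u,z}\vee X_z)\ge(2+\eta)z-u-\eta t/4.$$

Since $z\ge t$, this gives $M(u,z)\le2E(u,z)-3\eta t/4$. Step 2 now implies $E^*\le2E^*-3\eta t/4$, so $E^*\ge3\eta t/4$. This contradicts $E^*\le\eta t/4$. ∎

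### B.6 Approximating subgraphs by a small subspace

Take an admissible family and a finite set $Z\subset[0,1]\times\mathbb R$ with arbitrary weights $\mu\ge0$. An *$\varepsilon$-indicator* of $g$ is a function $s:Z\to[0,1]$ that equals $1$ where $y\le g(x)$ and $0$ where $y>g(x)+\varepsilon$. Put $a_g=\mu\{g(x)-\varepsilon<y\le g(x)\}$.

Call a subspace $V\subseteq\mathbb R^Z$ *accurate* if each $g$ has an $\varepsilon$-indicator $s$ and a vector $v\in V$ with

$$|\mu\cdot(s-v)|_2\le\delta a_g,$$

where the product is entrywise. Let $\Phi(\varepsilon,\delta)$ be the least dimension that always suffices. Accurate subspaces for disjoint parts of $Z$ combine by direct sum.

**Lemma 10.** *If $\delta=\varepsilon^{o(1)}$, then $\Phi(\varepsilon/h,\delta)\le\varepsilon^{-o(1)}(h/\varepsilon)^{3/2}$, uniformly for $\varepsilon\lesssim h\lesssim1$.*

*Proof.* Functions constant on small grid cells give $\Phi(\varepsilon,0)\lesssim1+\varepsilon^{-2}$. Let $\alpha\le2$ be the supremum of the limits of $\ln\Phi(\varepsilon,\delta)/\ln(1/\varepsilon)$ over sequences with $\varepsilon\to0$ and $\delta=\varepsilon^{o(1)}$. Along any such sequence,

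$$\Phi(\varepsilon/h,\delta/2)\le\varepsilon^{-o(1)}(h/\varepsilon)^\alpha\tag{8}$$

uniformly in $h$. This follows from the definition when $h/\varepsilon$ exceeds a fixed power of $1/\varepsilon$, and from the quadratic bound otherwise.

It remains to show $\alpha\le3/2$. Suppose not. By a diagonal argument, take a sequence of instances attaining $\alpha$.

**Heavy cells.** Divide $[0,1]\times[-3,3]$ into cells of dyadic side $\varepsilon_0\asymp\varepsilon$, with $(1+A_1)\varepsilon_0\le\varepsilon/100$. We use a variant of priority sampling (Duffield et al., 2007). Give each cell $Q$ the priority $\mu(Q)\ln^2(1/\varepsilon)/\xi_Q$, where the $\xi_Q$ are independent standard exponentials. Call $Q$ *$g$-heavy* if its priority exceeds $\theta_g=\delta a_g\sqrt{\varepsilon_0}/2$. With positive probability, both of the following hold for every $g$.

- **(H1)** Each vertical run of cells with no $g$-heavy cell has mass at most $\theta_g$.
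- **(H2)** At most $\varepsilon^{-1/2-o(1)}$ of the $g$-heavy cells have a centre with $\varepsilon/3<g(x)-y<2\varepsilon/3$.

For (H1), the largest priority in a run falls below the mass of the run with probability at most $e^{-\ln^2(1/\varepsilon)}$, and there are $O(\varepsilon^{-3})$ runs.

For (H2), use (F2) to take an $\varepsilon_0$-net of $O(\varepsilon^{-3})$ curves. For a net curve $\tilde g$, let $U$ be the union of the cells lying between $\tilde g-3\varepsilon/4$ and $\tilde g-\varepsilon/4$. If $g$ is within $\varepsilon_0$ of $\tilde g$, then $U$ contains the cells in question and $\mu(U)\le a_g$. The expected number of cells in $U$ with priority above $\delta\mu(U)\sqrt{\varepsilon_0}/2$ is at most $2\ln^2(1/\varepsilon)/(\delta\sqrt{\varepsilon_0})$. Apply Chernoff's bound and a union bound over the net.

**A maximal list of flags.** Consider the flags $(p,g)$ in which $p$ is the centre of a $g$-heavy cell within vertical distance $3\sqrt\varepsilon$ of $g$. For dyadic $\varepsilon_0\le h\le a\le1$, give capacity $\lceil(h/\varepsilon_0)^\alpha\rceil$ to every window of shape $(a,h)$ and to every dyadic $h$-square.

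Choose a maximal set of these flags that respects all capacities, and let $N$ be its size. Call a window or square *full* if it reaches its capacity. There are $O(\ln^2(1/\varepsilon))$ shapes, so the capacities of all full windows and squares sum to at most $\varepsilon^{-o(1)}N$. We build an accurate subspace in three steps.

1. For each maximal full square, apply (8) to its points and to the curves passing within $2\varepsilon$ of it, after a blow-up. Add the indicator of the square, which handles all other curves. Remove these points, leaving a set $Z'$.
2. For each full window, apply (8) to its curves and to the points of $Z'$ over its interval. Each curve uses one full window over each maximal interval on which it belongs to a full window. These intervals are disjoint.
3. In each column of cells, make cuts at dyadic spacing between $\sqrt\varepsilon/2$ and $\sqrt\varepsilon$. Also cut at the top and bottom of each maximal full square. For each cut, add the indicator of the points of $Z'$ below it in that column.

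The total dimension is at most $\varepsilon^{-o(1)}(N+\varepsilon^{-3/2})$. For each $g$, steps 1 and 2 incur total error at most $\delta a_g/2$.

Consider a column that step 2 does not treat for $g$. Choose a grid height $y^*$ lying strictly between $g$ and $g+\varepsilon$ throughout the column. Approximate the indicator of $y<y^*$ by that of the highest cut at or below $y^*$.

The run of cells between these two heights either lies in a full square, and so contains no point of $Z'$, or meets no full square. In the second case it has no $g$-heavy cell, since that cell would give a flag that could be added to our set. By (H1), the column contributes error at most $\theta_g$. The columns are disjoint, so together they contribute at most $\theta_g/\sqrt{\varepsilon_0}=\delta a_g/2$ in Euclidean norm.

The subspace is therefore accurate. Since $\alpha>3/2$, it follows that $N\ge\varepsilon^{-\alpha+o(1)}$.

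**Counting incidences.** Each cell has capacity one, so the points of the flags are distinct and $N\lesssim\varepsilon^{-2}$. The capacities give the remaining hypotheses of Proposition 1. Order the flags by nonincreasing $\theta_g$. For $i\le j$, the cell of $p_i$ is then $g_j$-heavy. Proposition 1 and (H2) give

$$\varepsilon^{1+o(1)}N^2\le\varepsilon^{-1/2-o(1)}N.$$

Thus $N\le\varepsilon^{-3/2-o(1)}$, a contradiction. ∎

### B.7 Proof of Lemma 7

We first prove a local statement. Let $U$ be a disc of small constant radius about the origin, and suppose $d_k(0)\in[1/2,4]$. We claim that $d_k$ can be described on $U$ to accuracy $O(\lambda)$ with

$$\lambda^{-o(1)}\min\{k^{2/3}\lambda^{-1/2},\ \lambda^{-3/2}\}\tag{9}$$

bits. We may assume that $\lambda$ is small.

Discard points at distance above $10$ from the origin, and round the rest to the $\lambda$-grid. This changes $d_k$ on $U$ by at most $\lambda$. The multiplicities form a weight $\mu$ on $O(\lambda^{-2})$ points.

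For $t$ in a fixed $\lambda$-net of $U$, take the circle with centre $t$ and radius $d_k(t)$. These circles intersect pairwise because $d_k$ is 1-Lipschitz. By Lemma 8, their polar graphs $y=g(x)$ are admissible on each of $O(1)$ arcs. Moreover,

$$\mu\{y<g\}<k\le\mu\{y\le g\}.$$

Put $\lambda'=\lambda/\ln^2(1/\lambda)$ and $\delta=1/\ln(1/\lambda)$.

**Accurate subspaces.** We show that an accurate subspace with parameters $(\lambda',\delta)$ exists in dimension (9). This holds for any weights on the same points, for any common vertical shift of the curves by at most $\lambda$, and also after reflecting $y$.

Lemma 10 gives dimension $\lambda^{-3/2-o(1)}$. So assume $k\le\lambda^{-3/2}$, and put $h=\lambda k^{2/3}\in[\lambda,1]$.

On one arc, let $\bar g$ be the upper envelope of the unshifted curves. Then $\bar g+Cx^2$ is convex with bounded slopes. Hence the arc splits into $O(h^{-1/2})$ intervals $J$ of length at most $\sqrt h$, inside which the slope of $\bar g$ varies by $O(\sqrt h)$. If $g_J$ attains the envelope at the midpoint of $J$, then $\bar g\le g_J+O(h)$ on $J$.

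Fewer than $k$ support points lie strictly below $g_J$, and we include their coordinate vectors. Above the layer $g_J\le y\le g_J+Ch$, all the required indicators are constant. It remains to treat the layer.

Split $J$ into $O(\ln(1/\lambda))$ intervals $I$, each with $|I|\le h$ or with its concentric triple inside $J$. Suppose a curve $g$ comes within $2\lambda$ of the layer at some $x_0\in I$. Then $\Delta=g-g_J$ is $O(h)$ throughout $I$. For $|I|\le h$ this follows from bounded slopes. Otherwise it follows from $\Delta\le Ch$ on $J$ and

$$\Delta(x)+\Delta(2x_0-x)\ge2\Delta(x_0)-C|I|^2.$$

After a blow-up, Lemma 10 treats these curves on this piece of the layer in dimension $\lambda^{-o(1)}(h/\lambda)^{3/2}=\lambda^{-o(1)}k$. The other curves have constant indicators on the piece. The total dimension is $\lambda^{-o(1)}kh^{-1/2}=\lambda^{-o(1)}k^{2/3}\lambda^{-1/2}$.

**Thinning.** Start from $\mu_0=\mu$. At stage $j$, take a subspace $V$ that contains the constants and is accurate for $\mu_j$ and the curves $g+(2j+1)\lambda'$. Require the same for the reflected problem.

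Suppose the support has at least $16(\dim V+1)$ points. Apply Lemma 1 with threshold $0$ to the vectors $\mu_j\cdot v$, for $v$ in a basis of $V$, and with threshold $1/\delta$ to the $O(\lambda^{-2})$ error vectors $\mu_j\cdot(s-v)$. Changing the sign of $f$ if necessary, the weight $\mu_{j+1}=\mu_j\cdot(1+f)$ vanishes on at least a quarter of the previous support.

The total mass is unchanged, and each $\langle s,\mu_j\rangle$ changes by at most the corresponding band mass. Therefore

$$\mu_{j+1}\{y\le g+(2j+2)\lambda'\}\ \ge\ \langle s,\mu_{j+1}\rangle\ \ge\ \mu_j\{y\le g+2j\lambda'\},$$

and the reflected inequality also holds.

After $O(\ln(1/\lambda))$ stages, we reach a weight $\mu'$ whose support size $n$ is bounded by (9). All shifts stay below $\lambda$, so

$$\mu'\{y<g-\lambda\}<k\le\mu'\{y\le g+\lambda\}.$$

For each net point $t$, the smallest disc about $t$ with $\mu'$-mass at least $k$ thus has radius within $2\lambda$ of $d_k(t)$.

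**Encoding.** Record the support of $\mu'$. For each net point and each radius in $\lambda\mathbb Z\cap[0,10]$, record whether the corresponding disc has mass at least $k$. These are $O(\lambda^{-3})$ affine inequalities in $n$ weights, so only $\lambda^{-O(n)}$ patterns occur. The description takes $O(n\ln(1/\lambda))$ bits, which proves (9).

**Summing over radii.** For each dyadic $r\in[\sqrt\varepsilon,2]$, cover the unit disc by $O(r^{-2})$ discs of radius $cr$. Mark a disc if $d_k$ at its centre lies in $[r/2,4r]$. On each marked disc, rescale by $r$ and use (9) with $\lambda=\varepsilon/r^2$. This describes $d_k$ to accuracy $O(\varepsilon/r)$, and hence $d_k^2$ to accuracy $O(\varepsilon)$. At a point in no marked disc, $d_k^2=O(\varepsilon)$.

The minimum in (9) is at most the geometric mean of its two terms, which is $k^{1/3}/\lambda$. The total number of bits, including the marks, is therefore at most

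$$\varepsilon^{-o(1)}\sum_r r^{-2}\min\Big\{\frac{k^{1/3}r^2}{\varepsilon},\ \frac{r^3}{\varepsilon^{3/2}}\Big\}\le\varepsilon^{-o(1)}\min\{k^{1/3}\varepsilon^{-1},\ \varepsilon^{-3/2}\}.\qquad∎$$
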